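# Partitioning QoS Requirements on Multicast Trees in Õ(m/ε) Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multicast connection with an end-to-end delay bound must buy one service class on each link of its tree. Raz and Shavitt showed that the cheapest purchase can be approximated within a factor of 1+ε in time O(mn⁴ log m/ε²), where n is the number of links and m is the total number of service classes. We give a deterministic scheme that takes O((m/ε) log⁷(mD/ε)) arithmetic operations, for nonnegative integer costs and delays and a delay bound D. It applies to trees of any depth and degree, requires no convexity, and never exceeds the delay bound. Its main tool is a piecewise linear simplification of cost tables whose total error along a path does not grow with the number of links. The same tool finds a near-optimal multicast tree together with its partition in an acyclic network, in time Õ(m/ε) for any fixed number of receivers.**

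***Index Terms*—Approximation algorithms, discrete cost functions, dynamic programming, multicast, quality of service (QoS).**

## I. Introduction

Applications such as conferencing need a bound on the delay between a source and each of its receivers. Their traffic crosses several domains, and each domain sells a few service classes, each with a price and a delay guarantee. Once the multicast tree is fixed, the application must select one class on every link so that all receivers meet the bound at the least total price. This is the QoS partition problem.

Lorenz and Orda [2] solved the problem for convex cost functions. Raz and Shavitt [1] studied discrete cost functions, for which it is NP-hard. Their main result is a fully polynomial approximation scheme for trees with running time $O(mn^4\log m/\epsilon^2)$. Lorenz, Orda, Raz, and Shavitt [3] gave faster schemes for general integer cost functions, and Orda and Sprintson [4] reduced the dependence on the network size by divide and conquer. The standard technique of rounding costs and tabulating by cost takes $\tilde O(mn/\epsilon)$ time. We know of no published scheme for trees of arbitrary depth whose running time is nearly linear in the input size.

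More is known for paths, where the problem is minimum-cost multiple-choice knapsack. Bringmann, Fischer, and Nakos [5] approximate it in time $\tilde O(m+n/\epsilon^2)$. The 0-1 knapsack problem can be approximated in time $\tilde O(n+1/\epsilon^2)$ [6], [7], and faster by using subquadratic $(\min,+)$-convolution [8]. For restricted shortest paths, Ashvinkumar [9] recently obtained time $\tilde O(m/\epsilon^9)$ when both the cost and the delay may be exceeded by a factor of $1+\epsilon$. None of these results treats trees, where a link is paid for once but delays many receivers.

This paper presents a deterministic scheme for all multicast trees with integer costs and delays. Its running time is

$$O\!\left(\frac m\epsilon\,\log^7\frac{mD}{\epsilon}\right)$$

(Theorem 3). Up to logarithmic factors, this improves the bound of [1] by $n^4/\epsilon$ and the bound of cost rounding by $n$. It is also smaller than the bound of [5] for paths, by a factor of $1/\epsilon$, when each link has a constant number of classes. With one pruning step, it is never larger than that bound by more than logarithmic factors (Theorem 5). Unlike the bound of [1], ours depends on $\log D$.

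The difficulty is the accumulation of errors. A table with about $1/\epsilon$ entries has an error of about $\epsilon$, and a deep tree needs $n$ tables in succession. We store piecewise linear *lower bounds* whose slopes are ends of dyadic intervals. A solution is recovered from the root down while holding a small reserve of unused delay. At each table we either add to the reserve or draw on it. The dyadic structure lets us make these decisions so that gains and losses almost cancel, however many tables there are.

Some ingredients are known. Kellerer *et al.* [10] avoid accumulating errors for subset sum by keeping the two extreme sums in each interval, which resembles our pair of left and right moves. Cutting a monotone function into ranges of nearly equal value is standard (see [11]). We handle branching with heavy paths [12].

Section II defines the model, and Section III relates the running time to subset sum. Section IV develops the approximation scheme for a general class of dynamic programs. Section V applies it to multicast trees, Section VI to routing in acyclic networks, and Section VII to cost functions given by an oracle.

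## II. Model

A rooted tree has $n$ links. Each link has a nonempty set of *working points* $(d,c)$, where the delay $d$ and the cost $c$ are nonnegative integers. There are $m$ working points in total, and $C\ge1$ bounds their costs.

*Definition 1:* (The QoS partition problem on trees.) Given an integer $D\ge1$, choose one working point on each link so that every path from the root to a leaf has delay at most $D$ and the total cost is minimal.

A path is a special case. A smaller bound for a particular receiver can be imposed by attaching to it a link with zero cost and a suitable delay.

We assume that $1/\epsilon$ is a positive integer. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $m$, $D$, $C$, and $1/\epsilon$. Time counts arithmetic operations, including integer division. For trees, all operands have $O(\log(mDC/\epsilon))$ bits.

### A. Profiles

*Definition 2:* A *profile* is a nonincreasing function $f$ from $\{0,\dots,D+1\}$ to the nonnegative integers and $\infty$. We set $f(t)=\infty$ for $t<0$. If $t\le D$ and $f(t)$ is finite, the *rate* of $f$ at $t$ is

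$$\rho_f(t)=f(t)-f(t+1).$$

The rate is the saving from one more unit of delay. We store a profile as a list of *pieces*, which are integer intervals on which it is affine. The sum and the pointwise minimum of two profiles can be computed in time linear in their numbers of pieces.

### B. Programs

*Definition 3:* A *program* is an acyclic circuit with four kinds of gates. Each gate computes a profile from the profiles $g,h$ of its inputs.

| Gate | Inputs | Value at $t\ge0$ |
|---|---|---|
| terminal | none | $0$ |
| link $(d,c)$ | one | $c+g(t-d)$ |
| choice | two | $\min\{g(t),h(t)\}$ |
| branch | two | $g(t)+h(t)$ |

A *realization* of a gate is a tree obtained by expanding the gate recursively, following one input of each choice gate and all inputs of the other gates. Its cost is the sum of the costs of its link gates. Its delay is the largest total delay on a path to a terminal. By induction, the exact profile $F_z$ of a gate $z$ gives the least cost $F_z(t)$ of a realization with delay at most $t$.

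A *size bound* of a program is an integer $\Gamma$ that is at least the number of gates and at least the number of nodes in any realization.

## III. Hardness Results

The knapsack results above suggest looking for a running time of the form $\tilde O(m)+\mathrm{poly}(1/\epsilon)$. On trees, such a bound would let many unrelated subset sum instances share their work.

*Theorem 1:* Suppose we are given $N$ subset sum instances, each with at most $k$ positive integers and a target at most $\tau$. One can decide whether all of them are solvable with $O(\log 2N)$ calls to a $(1+\epsilon)$-approximation for QoS partition on trees. In these calls $m\le N(2k+1)$, $D=\tau$, $C\le\tau$, and $\epsilon=1/(2k\tau)$. The additional time is $O(Nk)$.

*Proof:* Discard numbers larger than their target. For an instance with target $\tau_i$ and total $\Sigma_i$, attach a path to the root. Its first link has the single point $(\tau-\tau_i,0)$. For each number $x$ it has one more link, with points $(x,0)$ and $(0,x)$. A feasible choice on this path costs at least $\Sigma_i-\tau_i$, with equality exactly when it describes a subset of sum $\tau_i$.

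If all $N'$ current instances are solvable, the optimum is $\sum_i(\Sigma_i-\tau_i)\le N'k\tau$. The approximation exceeds it by at most $N'/2$, so it solves at least half of the instances. We remove the solved instances and repeat. We answer no if some call solves fewer than half, and yes when none remain. □

Thus a running time of $\tilde O(m/\epsilon^{1-\gamma})+\mathrm{poly}(1/\epsilon)$, for fixed $0<\gamma<1$, would decide polynomially large batches with $k=\tau^{o(1)}$ in time $\tau^{1-\gamma+o(1)}$ per instance. Abboud *et al.* [13] studied this batch problem under a strengthening of the exponential time hypothesis. A refutation of that hypothesis has since been announced [14], so we state only the reduction and claim no lower bound.

## IV. Approximations

Fix a program with size bound $\Gamma$ and link costs at most $C$. Multiply all costs by $M=8\Gamma^2D/\epsilon$. Let $J$ be the least integer with $2^J>\Gamma MC$, and put

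$$\delta=\frac{\epsilon}{256J^4}.$$

Then $J=O(\log(\Gamma DC/\epsilon))$. All finite values and rates in this section are smaller than $2^J$.

A *dyadic interval* is an interval $I=[s,s+\sigma)\subseteq[0,2^J)$, where $\sigma=2^h$ for an integer $h\ge0$ and $s$ is a multiple of $\sigma$. We call $h$ its *height*. For $h\ge1$, its lower and upper halves are $I^-$ and $I^+$.

### A. Simplifying a Profile

*Definition 4:* Let $f$ be a profile that is finite on $[a,b]\subseteq[0,D]$, and let $I=[s,s+\sigma)$ be dyadic. The triple $(a,b,I)$ *fits* $f$ if $\rho_f(a)<s+\sigma$, $\rho_f(b)<s+\sigma$, and, for all $a<t\le b$,

$$f(t)\ \ge\ v(t):=\max\{\,f(a)-(s+\sigma)(t-a),\ \ f(b)+s(b-t)\,\}.\tag{1}$$

A fitting triple is a *block* if $\sigma=1$ or if some $u\in[a,b]$ has $\rho_f(u)<s$. The points $a<t<b$ are its *interior*.

We cut the part of $[0,D]$ where $f$ is finite into *bands*, from left to right. A band that starts at $l$ ends at the last point $r\le D$ with $f(r)\ge(1-\delta)f(l)$. The next band starts at $r+1$. The value falls by a factor of $1-\delta$ between consecutive starts, so there are $O(J/\delta)$ bands.

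On each band we call $\mathrm{Split}(l,r,[0,2^J))$, shown in Fig. 1.

> **Split** $(a,b,I=[s,s+\sigma))$
>
> 1. If $(a,b,I)$ is a block, output it and return.
> 2. Let $\mu=s+\sigma/2$ and $\phi(t)=f(t)+\mu t$.
> 3. Let $p$ be the last minimizer of $\phi$ on $[a,b]$.
> 4. If $p=b$, call Split$(a,b,I^+)$ and return.
> 5. Let $q$ be the last point of $[a,b]$ with $\phi(q)<\phi(b)$.
> 6. Output $(a,p,I^+)$ and $(q,b,I^+)$, and call Split$(p,q,I^-)$.

Fig. 1. Algorithm Split.

*Lemma 1:* Algorithm Split covers a band by at most $2J+1$ blocks with disjoint interiors.

*Proof:* We show that every call receives a fitting triple and that every output is a block. The first triple fits because $f$ is nonincreasing, with values in $[0,2^J)$.

Suppose that $(a,b,I)$ fits but is not a block. Then $\sigma\ge2$, and all rates on $[a,b]$ are at least $s$.

If $p=b$, then $f(t)\ge f(b)+\mu(b-t)$ on $[a,b]$. Since $I^+$ has the same upper end as $I$, the triple $(a,b,I^+)$ fits.

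If $p<b$, then $\phi(p)<\phi(b)$, so $q$ exists and $p\le q<b$. We have $\phi(p+1)>\phi(p)$ and $\phi(q+1)\ge\phi(b)>\phi(q)$. Hence

$$\rho_f(p)<\mu\qquad\text{and}\qquad\rho_f(q)<\mu .$$

The conditions on the rates at the endpoints therefore hold for all three new triples. It remains to check the two terms of (1).

- For $(a,p,I^+)$, the first bound is inherited, and the second is $\phi(t)\ge\phi(p)$. The triple is a block because $\rho_f(p)<\mu$.
- For $(q,b,I^+)$, every $t\in(q,b]$ has $\phi(t)\ge\phi(b)>\phi(q)$. This gives the second bound, and also $f(t)>f(q)-\mu(t-q)$, which implies the first. The triple is a block because $\rho_f(q)<\mu$.
- For $(p,q,I^-)$, the first bound is $\phi(t)\ge\phi(p)$. The second holds because all rates are at least $s$.

Each call makes at most one recursive call, with a smaller height, and outputs at most two blocks. A fitting triple of height zero is a block. □

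Define the *simplification* $\hat f$ to equal $v$ on the interior of each block, and $f$ elsewhere. By (1), $\hat f\le f$ and $v(b)=f(b)$. Since $v$ is nonincreasing and $v(a+1)\le f(a)$, the function $\hat f$ is a profile. It is finite exactly where $f$ is.

Each block contributes $O(1)$ pieces, so $\hat f$ has $O(J^2/\delta)$ pieces. Each level of Split scans the pieces of its band a constant number of times. Thus, if $f$ has $P$ pieces, $\hat f$ is computed in time $O(J(P+J/\delta))$.

### B. Moves

The value $\hat f(t)$ at an interior point may be unattainable. We return to $f$ by a *move* from $t$ to a point $u$ of the same block. The move has *gain* $\Delta=t-u$ and *price* $\pi=f(u)-\hat f(t)$. Both may be negative.

*Claim 1:* Let $t$ be interior to a block $(a,b,[s,s+\sigma))$, and let $\lambda=b-a$. Then $\rho_{\hat f}(t)\ge s$. If $s=0$, then $\sigma=1$. If $s>0$, then

$$\lambda\le 4\delta\hat f(t)/s.\tag{2}$$

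The following moves exist, each with $|\Delta|\le\lambda$.

| Move | Gain | Price | Rate at $u$ |
|---|---|---|---|
| left | $\Delta>0$ | $\pi\le(s+\sigma)\Delta$ | $\rho_f(u)<s+\sigma$ |
| right | $\Delta<0$ | $\pi\le s\Delta$ | $\rho_f(u)<s+\sigma$ |
| exit (if $\sigma\ge2$) | any sign | $\pi\le s\Delta+\sigma\lambda$ | $\rho_f(u)<s$ |

*Proof:* We have $\hat f=v$ on $(a,b]$, and both lines in (1) fall by at least $s$ per step. Hence $\rho_{\hat f}(t)\ge s$. Rates are nonnegative, so a block with $s=0$ has $\sigma=1$.

Let $[l,r]$ be the band of the block. Applying (1) at $a+1$ gives

$$s(\lambda-1)\le f(a+1)-f(b)\le\delta f(l)\le2\delta f(r)\le2\delta\hat f(t).$$

Since $\lambda\ge2$, (2) follows.

The left move goes to $a$ and the right move goes to $b$. Their prices are bounded by the two terms of $v(t)$.

The exit goes to the first $u\in[a,b]$ with $\rho_f(u)<s$. All earlier rates are at least $s$, so $f(u)\le f(a)-s(u-a)$. Therefore

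$$\pi\le(s+\sigma)(t-a)-s(u-a)=s\Delta+\sigma(t-a)\le s\Delta+\sigma\lambda.\qquad\square$$

### C. Choosing the Moves

We call the situation of Claim 1 an *offer*, with interval $[s,s+\sigma)$ and length $\lambda\le D$. We must answer a sequence of offers, each by one move. The offers may concern different profiles and may depend on our earlier answers.

*Definition 5:* A sequence of offers is *descending* if the lower end of each interval is at most the rate $\rho_f(u)$ at which the previous move ended.

By Claim 1, if an offer $[s,s+\sigma)$ is followed by an offer with lower end $s'$, then

$$s'<s+\sigma\quad\text{always},\qquad s'<s\quad\text{after an exit}.\tag{3}$$

We first handle offers inside a single dyadic interval $K$. The rule of Fig. 2 keeps a counter $y$, to which every gain is added.

> **Play** $(K)$, for offers of length at most $\ell$
>
> If $K$ has height zero: while the offer is $K$, move left if $y\le0$ and right otherwise.
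>
> Otherwise, go through the following stages once.
> 1. If the offer lies in $K^+$, run Play$(K^+)$.
> 2. While the offer lies in $K^-$ and $|y|>\ell$, move left if $y<0$ and right otherwise.
> 3. If the offer lies in $K^-$, run Play$(K^-)$.
> 4. If the offer is $K$, exit.

Fig. 2. Algorithm Play. "The offer" is the first one not yet answered.

*Lemma 2:* Let $K=[\kappa,\kappa+2^h)$ be dyadic. Run Play$(K)$ on a descending sequence in which the offers inside $K$ have length at most $\ell$, starting from $y=y_0$ with $|y_0|\le\ell$. It answers all offers up to the first one not contained in $K$. After any number $j$ of its moves, $|y|\le(h+1)\ell$, and the total price is at most

$$\kappa(y-y_0)+E_h+jD,\qquad\text{where } E_h=2^h\ell\,h(h+4)/2 .$$

*Proof:* We use induction on $h$. For $h=0$, the rule keeps $|y|\le\ell$. Each move has price at most $\kappa\Delta+D$.

Let $h\ge1$. An offer inside $K$ either equals $K$ or lies in one of its halves. After stage 1, the pending offer does not lie in $K^+$. By (3), no offer in $K^-$ is followed by one in $K^+$. After stage 3, the pending offer therefore equals $K$ or is not contained in $K$. After an exit in stage 4, the next offer starts below $\kappa$. This proves the first assertion.

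Stage 1 keeps $|y|\le h\ell$. Stage 2 decreases $|y|$ without changing the sign of $y$. If stage 3 is entered, it starts with $|y|\le\ell$, so it also keeps $|y|\le h\ell$. Stage 4 changes $y$ by at most $\ell$. Thus $|y|\le(h+1)\ell$ throughout.

Define the *excess* of a move as $\pi-\kappa\Delta-D$. We bound the total excess of each stage, or of any initial part of it.

1. The lower end of $K^+$ is $\kappa+2^{h-1}$, and $y$ grows by at most $(h+1)\ell$ in stage 1. The excess is at most $E_{h-1}+2^{h-1}(h+1)\ell$.
2. In stage 2, a right move has excess at most zero, and a left move has excess at most $2^{h-1}\Delta$. The gains of the left moves total at most $h\ell$. The excess is at most $2^{h-1}h\ell$.
3. The excess of stage 3 is at most $E_{h-1}$.
4. The excess of stage 4 is at most $2^h\ell$.

These bounds are nonnegative, and their sum is $2E_{h-1}+2^h\ell(h+3/2)=E_h$. □

The *reserve* $x$ is the sum of all gains so far. The next lemma is the reason that errors do not accumulate. The only term that depends on the number of moves is $jD$, and the scaling by $M$ makes it negligible.

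*Lemma 3:* For every $H>0$ there is an online rule for descending sequences with the following property. If each of the first $j$ offers has $s\lambda\le4\delta H$, then after $j$ moves $x\ge0$ and the total price is at most

$$16\delta J^3H+jD .$$

*Proof:* An offered interval either equals $[0,1)$ or lies in one of the dyadic intervals $B_h=[2^h,2^{h+1})$, $0\le h<J$. By (3), the offers inside each $B_h$ are consecutive, these groups occur in decreasing order of $h$, and the offers $[0,1)$ come last. We answer the latter by left moves, each of price at most $D$.

The offers in $B_h$ have length at most $\ell=4\delta H/2^h$. When their group begins, set $y=-(h+1)\ell$. Move left as long as $y<-\ell$, and then run Play$(B_h)$. The counter never falls below its initial value. Hence the reserve never falls below its value at the start of the group.

The initial left moves gain at most $(h+1)\ell$, at a price of at most $2^{h+1}$ per unit. During Play, $y$ grows by at most $(h+2)\ell$. By Lemma 2, apart from $D$ per move, any initial part of the group has price at most

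$$2^h\ell\left[2(h+1)+(h+2)+\frac{h(h+4)}2\right]\le 2^h\ell\cdot4(h+1)^2\le16\delta J^2H .$$

There are at most $J$ groups. □

### D. The Algorithm

We process the gates in topological order. At a gate $z$, we compute $f_z$ by applying the operation of the gate to the simplified profiles of its inputs. We then compute $\hat f_z$ and store both profiles and the blocks. All gate operations are monotone, so

$$\hat f_z\le f_z\le F_z,\tag{4}$$

and the three profiles are finite at the same points. Each $f_z$ has $O(J^2/\delta)$ pieces. The time per gate is therefore $O(J^3/\delta)=O(J^7/\epsilon)$.

Let $w(z)\le\Gamma$ be the largest number of terminals in a realization of $z$. It equals one at a terminal, is unchanged by a link gate, and is the maximum of the input values at a choice gate and their sum at a branch gate. Fig. 3 recovers a realization.

> **Descend** $(z,t)$, where $t\le D$ and $A=\hat f_z(t)$ is finite
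>
> Start a new copy of the rule of Lemma 3, with $H=2(A+\Gamma D)$. Repeat:
> 1. If $t$ is interior to a block of $f_z$, make the move chosen by the rule, and set $t$ to its destination.
> 2. Add $z$ to the realization, and proceed according to its kind.
>    - *Terminal:* stop.
>    - *Link* $(d,c)$: replace $t$ by $t-d$ and $z$ by its input.
>    - *Choice:* replace $z$ by an input $g$ with $\hat f_g(t)=f_z(t)$.
>    - *Branch:* call Descend$(g,t)$ on the input $g$ with smaller $w$ (breaking ties arbitrarily), and replace $z$ by the other input.

Fig. 3. Algorithm Descend.

A *descent* is one call, excluding its recursive calls, which we term *side calls*. Its *current profile* is $\hat f_z$ before step 1 and $f_z$ after it. The *current value* and *current rate* are those of this profile at $t$. The current value is always finite, and $0\le t\le D$.

*Claim 2:* The offers in a descent form a descending sequence.

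*Proof:* We show that the current rate can increase only in a move. If step 1 makes no move, then $f_z(t)=\hat f_z(t)$ and $f_z(t+1)\ge\hat f_z(t+1)$, so the rate does not increase. A link gate preserves the rate. At a choice gate, $\hat f_g(t)=f_z(t)$ and $\hat f_g(t+1)\ge f_z(t+1)$. At a branch gate, the rate is the sum of the two nonnegative rates of the inputs.

By Claim 1, the lower end of an offer is at most the current rate. □

Let $\theta=32\delta J^3=\epsilon/(8J)$.

*Lemma 4:* Throughout a descent with initial value $A$, the reserve is nonnegative. The costs of its link gates and the initial values of its side calls sum to at most $(1+\theta)A+2\Gamma D$.

*Proof:* At any moment, let $Q$ be the sum of the costs of the link gates passed and the initial values of the side calls made. Each step preserves the identity

$$\text{current value}+Q=A+\text{total price so far}.\tag{5}$$

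A descent follows a path in the program, so it makes at most $\Gamma$ moves.

We show by induction that every offer has $s\lambda\le4\delta H$. Suppose this holds for all earlier offers. By Claim 2 and Lemma 3, their total price is at most

$$16\delta J^3H+\Gamma D=\theta(A+\Gamma D)+\Gamma D.\tag{6}$$

Since $Q\ge0$ and $\theta\le1$, (5) shows that the current value is at most $2(A+\Gamma D)=H$. Inequality (2) now gives the required bound for the next offer. For $s=0$ the bound is trivial.

Thus Lemma 3 applies to the whole descent. The reserve is nonnegative, and (5) and (6) bound the final value of $Q$. □

*Lemma 5:* Descend$(z,t_0)$ builds a realization of $z$ with delay at most $t_0$. If this realization has $\nu$ terminals, its cost is at most

$$(1+\theta)^{1+\lfloor\log w(z)\rfloor}\bigl(\hat f_z(t_0)+2\Gamma D\nu\bigr).$$

*Proof:* We use induction on the gates in topological order. During the descent, the delays of the link gates passed sum to $t_0-t-x$. Since $x\ge0$, this is at most $t_0-t$. At the terminal it is at most $t_0$. A side call made at position $t$ adds a delay of at most $t$, by induction. This proves the delay bound.

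The value of $w$ does not increase along a descent. Every side call therefore starts at a gate $g$ with $w(g)\le w(z)/2$. Let the side calls have initial values $A_i$ and produce $\nu_i$ terminals, and let $Q_0$ be the cost of the link gates in the descent itself. By induction, the total cost is at most

$$(1+\theta)^{\lfloor\log w(z)\rfloor}\Bigl(Q_0+\sum_iA_i+2\Gamma D\sum_i\nu_i\Bigr).$$

Apply Lemma 4 and use $\nu=1+\sum_i\nu_i$. □

We now return to the original cost units. Let OPT be the least cost of a realization of $z$ with delay at most $D$. If there is none, then $\hat f_z(D)=\infty$ and we report this. Otherwise we call Descend$(z,D)$.

We have $1+\lfloor\log w(z)\rfloor\le J$ and $(1+\theta)^J\le e^{\epsilon/8}\le1+\epsilon/4$. Also $2\Gamma D\nu\le2\Gamma^2D=\epsilon M/4$. By (4) and Lemma 5, the cost found is at most

$$(1+\epsilon/4)(\mathrm{OPT}+\epsilon/4).$$

If $\mathrm{OPT}\ge1$, this is at most $(1+\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the cost is an integer smaller than one, and so it is zero.

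The descents visit at most $\Gamma$ nodes in total. Each visit scans a constant number of stored profiles and advances through $O(J)$ levels of Play. This is within the time of the first pass, and we obtain the following theorem.

*Theorem 2:* Let a program have size bound $\Gamma$, nonnegative integer delays, and integer costs in $[0,C]$. Given one of its gates, a deterministic algorithm finds a realization with delay at most $D$ and cost at most $1+\epsilon$ times the optimum, or reports that no realization meets the delay bound. Its running time is

$$O\!\left(\frac\Gamma\epsilon\log^7\frac{2\Gamma DC}{\epsilon}\right).$$

## V. Multicast

We translate the tree into a program from the leaves up. A leaf becomes a terminal. For a tree link that leads to a node $v$, each working point becomes a link gate whose input is the gate of $v$, and these link gates are joined by choice gates. The gate of an internal node joins the results for its outgoing links by branch gates.

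The realizations of the root gate are exactly the selections of one working point per link, with the same costs and delays. There are at most $3m$ gates, and a realization uses each at most once. Thus $\Gamma=3m$ is a size bound.

A standard bottleneck estimate (cf. [5], [15]) removes the dependence on $C$. Let $B$ be the least cost for which the working points of cost at most $B$ admit a feasible solution. A candidate is tested in $O(m)$ time by taking the fastest permitted point on each link. Hence $O(m\log 2m)$ time suffices to find $B$ or to detect infeasibility. If $B=0$, the test has found an optimal solution. Otherwise $B\le\mathrm{OPT}\le nB$.

Delete all points of cost greater than $nB$. Replace each remaining cost $c$ by $\lceil cn/(\epsilon B)\rceil$, which is at most $n^2/\epsilon$. A $(1+\epsilon)$-approximation for the new costs has original cost at most

$$\frac{\epsilon B}{n}(1+\epsilon)\left(\frac{n\,\mathrm{OPT}}{\epsilon B}+n\right)\le(1+\epsilon)^2\,\mathrm{OPT}.$$

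Applying Theorem 2, with $\epsilon/3$ in place of $\epsilon$ throughout, gives our main result.

*Theorem 3:* The QoS partition problem on multicast trees, with nonnegative integer costs and delays, has a deterministic approximation scheme with running time

$$O\!\left(\frac m\epsilon\log^7\frac{2mD}{\epsilon}\right).$$

On every feasible instance it returns a partition that meets the delay bound and costs at most $1+\epsilon$ times the optimum.

## VI. The QoS Routing Problem in Acyclic Networks

Multicast routing is the main question left open in [1]. Theorem 2 answers it when the network is acyclic and there are few receivers.

*Definition 6:* (Multicast QoS routing.) Given a directed network whose links have $m$ working points in total, a source $r$, and $k$ receivers, find a tree from $r$ to the receivers and a working point on each of its links. Every receiver must have delay at most $D$, and the total cost must be minimal.

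*Theorem 4:* In directed acyclic networks with nonnegative integer delays and integer costs in $[0,C]$, multicast QoS routing has a deterministic $(1+\epsilon)$-approximation that meets the delay bound. It takes

$$O\!\left(\frac{k3^k m}{\epsilon}\Bigl(k+\log\frac{mDC}{\epsilon}\Bigr)^7\right)$$

operations on integers of $O(k+\log(mDC/\epsilon))$ bits.

*Proof:* We use the recurrence of Dreyfus and Wagner [16]. We may assume that no node is isolated. For a node $v$ and a nonempty set $R$ of receivers, the gate $z(v,R)$ is a choice among the following alternatives:

- a terminal, if $R=\{v\}$;
- a branch with inputs $z(v,R')$ and $z(v,R\setminus R')$, for each nonempty proper subset $R'$ of $R$;
- a link gate $(d,c)$ with input $z(u,R)$, for each working point $(d,c)$ of each link $(v,u)$.

We build the gates by increasing $|R|$ and, for each $R$, in reverse topological order of the nodes. A gate with no alternative is omitted, together with the alternatives that refer to it. The result is a program with $S=O(3^km)$ gates. A realization has at most $k$ terminals, so $\Gamma=kS$ is a size bound.

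Let $R$ be the set of all receivers. A feasible tree, after removing branches without receivers, gives a realization of $z(r,R)$ with no greater cost and with delay at most $D$.

Conversely, a realization with delay at most $D$ contains a path of delay at most $D$ from $r$ to each receiver. Regard the working points it uses as parallel links, and take a tree of shortest-delay paths from $r$ among them. This tree is feasible and costs no more than the realization. Theorem 2 completes the proof. □

## VII. General Cost Functions

Now suppose that each link has a nonincreasing cost function from $\{0,\dots,D\}$ to $\{0,\dots,C\}\cup\{\infty\}$, given by an oracle that answers in constant time.

*Theorem 5:* For such cost functions, QoS partition on trees has a deterministic $(1+\epsilon)$-approximation with running time $\tilde O(n/\epsilon^2)$. For explicitly listed working points, the time can be made

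$$\tilde O\bigl(m+\min\{m/\epsilon,\ n/\epsilon^2\}\bigr).$$

*Proof:* Put $\gamma_0=0$ and $\gamma_{i+1}=\lfloor(1+\epsilon)(\gamma_i+1)\rfloor$, and stop on reaching $C$. There are $O(\epsilon^{-1}\log 2C)$ thresholds. Every integer cost $c\le C$ has a threshold in $[c,(1+\epsilon)c]$.

For each link and each threshold, keep a point of least delay among those whose cost is at most the threshold, if there is one. It is found by binary search in the oracle case, and from a sorted list with prefix minima in the explicit case.

Every point can be replaced by a kept point with no greater delay and at most $1+\epsilon$ times its cost. Only $\tilde O(n/\epsilon)$ distinct points are kept, and at most $m$ in the explicit case. Apply Theorem 3 to them, using $\epsilon/3$ in both steps. □

## VIII. Discussion

We showed that a delay requirement can be partitioned on any multicast tree with $\tilde O(1/\epsilon)$ work per service class. The proof uses one property of the dynamic program: the rate does not increase on passing from a gate to the input that is followed. The exponent of the logarithm has not been optimized, and we make no claim about performance on small networks.

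We leave open whether the dependence on $\log D$ can be removed, whether Theorem 4 extends to networks with cycles at the same running time, and whether the product $m/\epsilon$ is necessary on trees. By Theorem 1, a polynomial improvement in the dependence on $1/\epsilon$ that remains nearly linear in $m$ would also speed up batches of subset sum instances.

## References

[1] D. Raz and Y. Shavitt, "Optimal partition of QoS requirements with discrete cost functions," *IEEE J. Select. Areas Commun.*, vol. 18, no. 12, 2000.

[2] D. H. Lorenz and A. Orda, "Optimal partition of QoS requirements on unicast paths and multicast trees," in *Proc. IEEE INFOCOM*, 1999.

[3] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt, "Efficient QoS partition and routing of unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, 2006.

[4] A. Orda and A. Sprintson, "A scalable approach to the partition of QoS requirements in unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

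[5] K. Bringmann, N. Fischer, and V. Nakos, "Robustifying sparse matrix multiplication," arXiv:2607.01427, 2026, Theorem 13.

[6] L. Chen, J. Lian, Y. Mao, and G. Zhang, "A nearly quadratic-time FPTAS for knapsack," in *Proc. ACM STOC*, 2024.

[7] X. Mao, "(1−ε)-approximation of knapsack in nearly quadratic time," in *Proc. ACM STOC*, 2024.

[8] L. Chen, J. Lian, Y. Mao, and G. Zhang, "From convolution to knapsack approximation," arXiv:2611.22809, 2026.

[9] V. Ashvinkumar, "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs," arXiv:2610.18337, 2026.

[10] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza, "An efficient fully polynomial approximation scheme for the subset-sum problem," *J. Comput. Syst. Sci.*, vol. 66, 2003.

[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, 2014.

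[12] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[13] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "Scheduling lower bounds via AND subset sum," arXiv:2003.07113, 2020.

[14] OpenAI, "The exponential time hypothesis is false," preprint, Oct. 2026.

[15] D. H. Lorenz and D. Raz, "A simple efficient approximation scheme for the restricted shortest path problem," *Oper. Res. Lett.*, vol. 28, 2001.

[16] S. E. Dreyfus and R. A. Wagner, "The Steiner problem in graphs," *Networks*, vol. 1, 1971.
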